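# Online Control with Black-Box Candidate Controllers: Polynomial Overshoot and Its Optimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online control of an unknown nonlinear plant with $m$ inputs, given $N$ black-box candidate controllers of which at least one is stabilizing. Existing state and regret bounds for this problem are exponential in the number $M$ of non-stabilizing candidates, and Li et al. (2023) asked whether that dependence can be traded for a dependence on dimension. We answer this question. Our first algorithm, VOTE, replaces the exponential term by $(1+M)^{2^{O(m)}}$ under the same assumptions. For linear feedback candidates, it keeps the state below $\exp(2^{O(m)})$, whatever the size of the pool and the dimension of the state. Both bounds are optimal up to the constant multiplying $m$. We then consider plants for which the norm of the next state is convex in the input and is contracted by some mixture of the candidates. Switching algorithms still need degree $2^{\Omega(m)}$ on these plants. Our second algorithm, MIX, plays perturbed convex combinations of the candidates and keeps the state below $N^{O(m)}$ with high probability. We prove a matching lower bound of $N^{\Omega(m)}$.

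## 1 Introduction

We study *online switching control*, in which a learner operates an unknown plant $x_{t+1}=f(x_t,u_t,w_t)$ along a single trajectory, under adversarial disturbances $w_t$. The learner holds a pool of $N$ candidate controllers, each mapping states to inputs in $\mathbb R^m$. Some candidate stabilizes the plant, but others may destabilize it. The learner wants to keep the state small and to incur little more cost than the best stabilizing candidate.

This is a classical formulation of adaptive control (Fu and Barmish, 1986; Morse, 1996; Hespanha et al., 2003). It also describes the deployment of learned policies, since each candidate might be a network trained on a different simulator.

The known guarantees deteriorate very quickly as the pool grows. Li et al. (2023) prove a regret bound of $\tilde O(N^{1/3}T^{2/3})+\exp(O(M))$ over $T$ steps, where $M$ counts the non-stabilizing candidates. Their state bound contains the same exponential term. They explain it by noting that each black box has to be tried, and that each unsuccessful trial can multiply the state by a constant. They leave open whether the structure of the candidates can reduce this term, and whether there are bounds that depend on dimension in place of the number of controllers.

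This leads to our question: *how large must the state become while a learner searches for a stabilizing controller of an unknown nonlinear plant?*

### 1.1 Contributions

We measure the growth of the state by the *overshoot* (Section 2), and determine its dependence on $N$ and $m$. Table 1 summarizes the results.

*First*, we show that black boxes need not be tried one at a time. The switching algorithm VOTE follows a large coalition of candidates that nearly agree, so one unsuccessful trial refutes the whole coalition. Its overshoot is $(1+M)^{2^{O(m)}}$, which is polynomial in the pool size for any fixed number of inputs (Theorem 1). If the pool has a finite online mistake bound, the dependence on its size disappears (Theorem 2). The same improvements hold for regret (Theorem 4). No algorithm can improve the degree $2^{\Theta(m)}$, and exponential overshoot is unavoidable once $m\ge 8\log N$ (Theorem 5).

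*Second*, we show that convexity reduces the degree exponentially, provided the learner does more than switch. On *input-convex* plants, switching algorithms and deterministic algorithms both need degree $2^{\Omega(m)}$ (Theorem 5). The randomized algorithm MIX interpolates between the candidates and attains degree $O(m)$ (Theorem 6). This is optimal even for control-affine plants (Theorem 7).

| Plant | Candidates | Upper bound | Lower bound |
|---|---|---|---|
| Lipschitz | $N$ black boxes | $\min\{2^{O(N)},N^{2^{O(m)}}\}$ | $\min\{2^{\Omega(N)},N^{2^{\Omega(m)}}\}$ |
| Lipschitz | linear feedback, any number | $\exp(2^{O(m)})$ | $\exp(2^{\Omega(m)})$ |
| Input-convex | $N\ge m^6$ black boxes | $N^{O(m)}$ | $N^{\Omega(m)}$ |

*Table 1: Worst-case overshoot. The previous upper bound for the first row was $2^{O(N)}$. The last row is at constant confidence.*

None of the upper bounds in the table depends on the dimension of the state.

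### 1.2 Related work

**Switching control.** Unfalsified control (Safonov and Tsao, 1997) introduced the idea of rejecting a controller using data collected while another was in the loop. Kuipers and Ioannou (2010) mix candidate controllers for linear plants. Recent finite-time results for known finite sets of *linear models* include the gain certificates of Rantzer (2021) and the identification bounds of Sun and Jadbabaie (2024, 2026). We assume neither linearity nor a model.

Closest to our work is Li et al. (2023), whose setting we adopt. Kim and Lavaei (2024) weaken its stability assumption, with bounds that remain exponential in the number of destabilizing candidates. Nakamura et al. (2026) study a full-information variant. For unknown linear plants, Chen and Hazan (2021) show that the cost of stabilization is exponential in the dimension. Our results show that it becomes doubly exponential in $m$ for nonlinear plants, even if a linear feedback stabilizes them.

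**Online learning with limited feedback.** VOTE builds on the halving algorithm (Littlestone, 1988). Plurality voting under bandit feedback, and the use of weighted copies of a learner, go back to Auer and Long (1999). Reusing one trajectory for many policies, at a price exponential in the horizon, appears in Kearns et al. (1999). Ho et al. (2021) give mistake bounds for nonlinear control using a parametrized model class.

MIX combines exponentiated gradient (Kivinen and Warmuth, 1997) with the one-point gradient estimator of Flaxman et al. (2005). Scheinker and Krstić (2013) use dither to decrease a Lyapunov function under unknown control directions, in continuous time. The additional step in our analysis is to bound both the drift and the variance of the estimator by the expected loss. This gives a horizon-free bound that is linear in $m$.

### 1.3 Notation

States lie in a real normed space $X$, and $\mathbb R^m$ carries the Euclidean norm. We write $s_+=\max\{s,0\}$, $[N]=\{1,\dots,N\}$, and $\Delta_N$ for the probability simplex. Logarithms are natural unless a base is shown, and $N\ge2$. The notation $O(\cdot)$ hides dependence on the constants $L,\kappa,\rho,\beta,B$ defined below, and on nothing else. Bounds written with $\Omega(m)$ are for sufficiently large $m$.

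## 2 Preliminaries

At time $t$ the learner observes $x_t$, may evaluate the candidates in the pool $\Pi$ at $x_t$, and chooses $u_t\in\mathbb R^m$. The next state is $f(x_t,u_t,w_t)$, where $f$ is unknown and $\|w_t\|\le1$. A **switching algorithm** always plays $u_t=\pi(x_t)$ for some $\pi\in\Pi$.

### 2.1 Lipschitz Plants

Fix known constants $L,\kappa\ge1$, $\rho\in(0,1)$ and $\beta\ge0$.

**Definition.** A candidate $\pi$ is **stabilizing** if every trajectory with $u_t=\pi(x_t)$ satisfies $\|x_t\|\le\kappa\rho^t\|x_0\|+\beta$. It is **incrementally stabilizing** if, in addition, any two such trajectories with the same disturbances satisfy $\|x_t-x_t'\|\le\kappa\rho^t\|x_0-x_0'\|$.

**Assumption 1.** The map $f$ is $L$-Lipschitz in each argument, and $f(0,0,0)=0$. Every $\pi\in\Pi$ is $L$-Lipschitz with $\|\pi(0)\|\le L$. Some candidate is stabilizing.

Up to normalization, this is implied by the assumptions of Li et al. (2023). Fix a radius $B\ge\max\{1,8\beta\}$. The **overshoot** of a trajectory is
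$$\Gamma=\frac{\sup_{t\ge0}\|x_t\|}{\max\{\|x_0\|,B\}}.$$

### 2.2 Costs and Regret

When discussing regret, we let the learner also observe the value $c_t(x_t,u_t)$. Costs and disturbances are fixed in advance, and we take $B\ge\|x_0\|$. We assume that $|c_t(0,0)|\le L$, and that $c_t$ is $L(1+R)$-Lipschitz in each argument on $\{\|x\|,\|u\|\le R\}$ for every $R$. This allows quadratic costs.

The **regret** against a candidate $\pi^*$, whose own trajectory from $x_0$ is $x^*$, is
$$\sum_{t<T}c_t(x_t,u_t)-\sum_{t<T}c_t(x_t^*,\pi^*(x_t^*)).$$

### 2.3 Input-Convex Plants

In our second setting the plant is $x_{t+1}=F_t(x_t,u_t)$, with the disturbance absorbed into $F_t$. The candidates $\pi_{t,1},\dots,\pi_{t,N}$ may also vary with time.

**Assumption 2** (input-convex plant). There are known $L\ge1$, $\rho\in(0,1)$, $B>0$, and a fixed unknown $q\in\Delta_N$, such that for all $t$ and $x$:

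- (a) $\|\pi_{t,i}(x)\|\le L\max\{\|x\|,B\}$ for every $i$;
- (b) $u\mapsto\|F_t(x,u)\|$ is convex and $L$-Lipschitz;
- (c) $\|F_t(x,\sum_iq_i\pi_{t,i}(x))\|\le\rho\max\{\|x\|,B\}$.

Condition (b) holds for every *control-affine* plant $F_t(x,u)=g_t(x)+G_t(x)u$ with $\|G_t(x)\|\le L$. Condition (c) says that the norm, which the designer may choose, is a Lyapunov function for some mixture of the candidates outside a ball. No single candidate needs to be stabilizing.

## 3 Switching Algorithms: Polynomial Overshoot and Its Limits

### 3.1 VOTE: Refuting Many Candidates at Once

Let $H$ be the least positive integer with $\kappa\rho^H\le1/8$, and set
$$\epsilon=\frac{1}{16\kappa(2L^2)^H},\qquad A=8\kappa L^2.$$
When $\|x\|\ge1$, the normalized action $\pi(x)/\|x\|$ of any candidate lies in the ball of radius $2L$. Partition this ball into $Q\le(1+16L/\epsilon)^m$ *cells* of diameter at most $\epsilon/2$, and put
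$$K=Q^H=2^{O(m)}.$$

VOTE maintains a finite weighted set of policies, called *voters*. For a finite pool, the voters are initially the candidates, with equal weights.

> **Algorithm 1: VOTE**
>
> 1. While the state has norm at most $B$, follow any candidate.
> 2. Start a *phase*. Let $r$ be the current state norm, and let the coalition $\mathcal C$ contain all voters. Repeat:
>    - At the current state $x$, find the cell containing the largest weight of the points $\pi(x)/\|x\|$, $\pi\in\mathcal C$. Keep in $\mathcal C$ only the voters in that cell.
>    - Play the action of any member of $\mathcal C$, and observe the new state $x'$.
>    - If $\|x'\|\le\max\{r/2,B\}$, the phase *succeeds*. Otherwise, if $\|x'\|>2\kappa r$ or the phase has lasted $H$ steps, it *fails*.
> 3. If the phase failed, delete the members of $\mathcal C$ from the voters. Return to step 1.

The final coalition holds at least a $1/K$ fraction of the weight. Each of its members would have produced almost the observed trajectory, so a failure refutes all of them.

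**Theorem 1.** *Under Assumption 1, suppose that $M$ of the $N$ candidates are not stabilizing. Then VOTE is a deterministic switching algorithm with at most*
$$\Phi=\min\Big\{M,\;K\log\frac{N}{N-M}\Big\}\le K\log(1+M)$$
*failed phases. Its overshoot is at most $A^{\Phi+2}\le A^2(1+M)^{K\log A}$.*

The proof is in Appendix A.2.

### 3.2 Removing the Dependence on the Pool Size

A *supervised learner* maps each finite list of pairs $(x,y)\in X\times\mathbb R^m$ to a policy $\hat\pi$ with $\|\hat\pi(x)\|\le2L\|x\|$. Call a list $(x_1,y_1),\dots,(x_n,y_n)$ a *mistake list for* $\pi$ if, for every $j$,
$$\|x_j\|\ge1,\qquad \|y_j-\pi(x_j)\|\le\tfrac\epsilon2\|x_j\|,\qquad\|\hat\pi_{j-1}(x_j)-\pi(x_j)\|>\epsilon\|x_j\|,$$
where $\hat\pi_{j-1}$ is the output on the first $j-1$ pairs. The learner has **mistake bound** $D$ if every mistake list for every $\pi\in\Pi$ has length at most $D$.

Correct actions are never revealed in our problem, but they can be guessed. Let the voters be lists, each acting through its policy, and start from the empty list with weight one. After a failed phase, replace each member of $\mathcal C$ by its extensions by one pair $(x,\|x\|c)$. Here $x$ ranges over the states at which the phase acted, and $c$ ranges over one representative of each cell. Each extension receives a $1/(2HQ)$ fraction of its parent's weight. This variant may play actions outside the pool.

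**Theorem 2.** *Under Assumption 1, suppose that the possibly infinite pool has a supervised learner with mistake bound $D$. Then this variant of VOTE has at most $\Phi=2KD\log(2HQ)$ failed phases, and overshoot at most $A^{\Phi+2}$.*

**Corollary 3.** *Let $\phi$ be a known map from $X$ to a Hilbert space, with $\|\phi(x)\|\le\|x\|$ whenever $\|x\|\ge1$. Under Assumption 1, if every candidate has the form $\Theta\phi(x)$ with $\|\Theta\|_{\rm op}\le L$, then overshoot $\exp(2^{O(m)})$ is achievable.*

We prove both statements in Appendix A.3. The corollary covers linear feedback on a Euclidean space of any dimension.

### 3.3 Regret

To control regret, we run a bandit algorithm near the origin and call VOTE whenever the state escapes. Say that $\pi_1,\dots,\pi_N\in\Pi$ form an *$\alpha$-cover* if every candidate is uniformly within $\alpha$ of one of them on $\{\|x\|\le2\kappa B\}$. A finite pool is its own $0$-cover.

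**Theorem 4.** *Under Assumption 1, take an $\alpha$-cover with $\alpha\le(1-\rho)B/(4\kappa L)$, having $N$ members of which $M$ are not stabilizing. Let $\Phi$ be the failure bound for $\Pi$ from Theorem 1 or 2, and let $T\ge N\log N$. There is an algorithm whose expected regret against every incrementally stabilizing candidate is*
$$O\big((N\log N)^{1/3}T^{2/3}+\alpha T+MA^{2\Phi}\big).$$

The proof is in Appendix B. For a finite black-box pool, we obtain a switching algorithm with regret
$$\tilde O(N^{1/3}T^{2/3})+(1+M)^{2^{O(m)}}.$$
Since $\Phi\le M$, the additive term is also at most $\exp(O(M))$.

For any pool of linear feedbacks on Euclidean $\mathbb R^d$, the standard volume bound gives an $\alpha$-cover of size at most $T^{md/(md+3)}$ with $\alpha=O(T^{-1/(md+3)})$. For large $T$, the regret is therefore
$$\tilde O\big(T^{\frac{md+2}{md+3}}\big)+\exp(2^{O(m)})\,T^{\frac{md}{md+3}}.$$
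This bound depends on the dimensions and not on the number of controllers.

### 3.4 Lower Bounds

The next theorem shows that the degree must be exponential in $m$. It also shows that convexity does not help an algorithm that only switches, or one that is deterministic.

**Theorem 5.** *Let $k=\min\{N,\lceil e^{m/8}\rceil\}$, $n=\lfloor k/2\rfloor$ and $b=\lfloor\log_kN\rfloor$. There is a pool of $N$ candidates on $X=\mathbb R$ for which the following hold, with $x_0=B=1$, no disturbances, and absolute constants $L,\kappa,\rho,\beta$.*

1. *There is a distribution over plants satisfying Assumption 1, each with an incrementally stabilizing candidate, under which every randomized algorithm has $\Pr[\Gamma\ge2^{jn}]\ge2^{-j}$ for all $j\in[b]$.*
2. *For randomized switching algorithms, the same holds with plants that also satisfy Assumption 2.*
3. *Every deterministic algorithm has $\Gamma\ge2^{bn}$ on some control-affine plant satisfying Assumption 2.*

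*If $N=k$, the candidates are linear.*

The proof is in Appendix C. The quantity $2^{bn}$ equals $2^{\lfloor N/2\rfloor}$ when $m\ge8\log N$, and is $N^{2^{\Omega(m)}}$ otherwise. With cost $c_t(x,u)=|x|$ and $T>bn$, part 1 also forces expected regret at least $2^{b(n-1)}$. Taking $N=\lceil e^{m/8}\rceil$ gives the lower bound matching Corollary 3.

## 4 Beyond Switching: Using Convexity to Obtain Linear Degree

### 4.1 MIX: an Algorithm with Overshoot $N^{O(m)}$

Under Assumption 2, the inputs that contract the state form a convex set. A random perturbation of an unsuccessful input gives a noisy indication of the direction in which this set lies. That indication can be used to score every candidate, including those whose actions are far from the one played.

Set
$$\gamma=\frac{1-\rho}{3},\qquad\sigma=\frac\gamma L,\qquad\eta=\frac{\sigma^2}{50mL^4}.$$

> **Algorithm 2: MIX**
>
> Let $p_0$ be uniform on $[N]$. For $t=0,1,\dots$:
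> 1. Set $r_t=\max\{\|x_t\|,B\}$ and $a_{t,i}=\pi_{t,i}(x_t)/r_t$.
> 2. Draw $\xi_t$ uniformly from the unit sphere. Set $v_t=\sum_ip_{t,i}a_{t,i}+\sigma\xi_t$ and play $u_t=r_tv_t$.
> 3. Set $\hat g_t=\frac m\sigma\big(\|x_{t+1}\|/r_t-1+\gamma\big)_+\,\xi_t$.
> 4. Update $p_{t+1,i}\propto p_{t,i}\exp(-\eta\langle\hat g_t,a_{t,i}\rangle)$.

Each step takes $O(Nm)$ arithmetic operations, apart from evaluating the candidates and the norm.

**Theorem 6.** *Under Assumption 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$ MIX satisfies*
$$\|x_t\|\le\Big(\frac N\delta\Big)^{150\,mL^6/\gamma^2}\max\{(1-\gamma)^t\|x_0\|,\,B\}\qquad\text{for all }t\ge0.$$
*This holds even if $F_t$ is chosen as a function of the history before $\xi_t$ is drawn.*

We prove this in Appendix D by a potential argument. To see the gain over switching, take $N=\lceil e^{m/8}\rceil$ in Theorem 5(2). On those plants, every switching algorithm has overshoot $\exp(2^{\Omega(m)})$ with probability at least $1/2$. MIX has overshoot $2^{O(m^2)}$ with probability at least $1-2^{-m}$.

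### 4.2 Linear Degree Is Optimal

**Theorem 7.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $N\ge m^6$. There is a pool of $N$ candidates, known in advance, and a distribution over time-varying control-affine plants on Euclidean $\mathbb R^{m+1}$, under which every randomized algorithm has*
$$\Pr[\Gamma\ge N^{cm}]\ge1/2.$$
*The plants satisfy Assumption 2 with $L=e^3$, $\rho=1/2$ and $B=\|x_0\|=1$.*

The plant randomly rotates and rescales the difference between the learner's input and the correct one. Each step then reveals about $1/m$ nats about the correct candidate, while the state grows by a constant factor. The proof is in Appendix E.

## 5 Conclusion

For a fixed number of inputs, finding a stabilizing controller among $N$ black boxes costs only polynomial overshoot. The optimal degree is $2^{\Theta(m)}$ for Lipschitz plants and $\Theta(m)$ for input-convex plants. Attaining the smaller degree requires both randomization and actions outside the pool.

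Our bounds are tight in $N$ and $m$ in this sense, but we have not optimized their dependence on $L$, $\kappa$ and $\rho$, which is severe for VOTE. Finding the correct dependence is open. It is also open whether Theorem 7 holds for time-invariant plants that are Lipschitz in the state.

## References

- P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
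- M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE TAC*, 1986.
- J. Hespanha, D. Liberzon, and A. S. Morse. Overcoming the limitations of adaptive control by means of logic-based switching. *Systems & Control Letters*, 2003.
- D. Ho, H. Le, J. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.
- M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- J. Kim and J. Lavaei. Online bandit nonlinear control with dynamic batch length and adaptive learning rate. Preprint, 2024.
- J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- M. Kuipers and P. Ioannou. Multiple model adaptive control with mixing. *IEEE TAC*, 2010.
- Y. Li, J. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma. Online switching control with stability and regret guarantees. *L4DC*, 2023. arXiv:2301.08445.
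- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- A. S. Morse. Supervisory control of families of linear set-point controllers, Part I. *IEEE TAC*, 1996.
- M. Nakamura, K. Ito, and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.
- A. Rantzer. Minimax adaptive control for a finite set of linear systems. *L4DC*, 2021.
- M. Safonov and T.-C. Tsao. The unfalsified control concept and learning. *IEEE TAC*, 1997.
- A. Scheinker and M. Krstić. Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions. *IEEE TAC*, 2013.
- H. Sun and A. Jadbabaie. A least-square method for non-asymptotic identification in linear switching control. arXiv:2404.08120, 2024.
- H. Sun and A. Jadbabaie. Online learning for supervisory switching control. arXiv:2603.14762, 2026.

## Appendix A. Analysis of VOTE

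### A.1 Two lemmas on phases

Every input played satisfies $\|u_t\|\le2L\max\{\|x_t\|,1\}$. Assumption 1 therefore gives
$$\|x_{t+1}\|\le4L^2\max\{\|x_t\|,1\}.\tag{1}$$

**Lemma 8.** *Let $\pi\in\Pi$ be stabilizing. Every failed phase contains a step $s$ with $\|u_s-\pi(x_s)\|>2\epsilon\|x_s\|$.*

*Proof.* Suppose that a phase starts at time $t$, with $r=\|x_t\|>B$, and contains no such step. The phase only acts at states of norm at most $2\kappa r$, so $\|u_s-\pi(x_s)\|\le4\epsilon\kappa r$ throughout.

Let $\bar x$ be the trajectory of $\pi$ from $x_t$ under the same disturbances, and put $d_h=\|x_{t+h}-\bar x_{t+h}\|$. Then $d_0=0$ and
$$d_{h+1}\le Ld_h+L(Ld_h+4\epsilon\kappa r)\le2L^2d_h+4L\epsilon\kappa r.$$
Since $L\le2L^2-1$, we get $d_h\le4\epsilon\kappa r(2L^2)^h\le r/4$ up to the end of the phase. As $\beta\le r/8$,
$$\|x_{t+h}\|\le\kappa\rho^hr+r/8+r/4.$$
The right side never exceeds $2\kappa r$, and it is at most $r/2$ when $h=H$. So the phase does not fail. ∎

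An *excursion* is a maximal interval of times at which $\|x_t\|>B$.

**Lemma 9.** *Suppose that an excursion starts at norm $r_0$ and contains at most $\Phi$ failed phases. Then its states have norm at most $A^{\Phi+1}r_0$, and the sum of their squared norms is at most $HA^{2\Phi+2}r_0^2$. In particular, the excursion ends.*

*Proof.* By (1), a phase starting at norm $r$ stays below $4L^2\cdot2\kappa r=Ar$. A successful phase either halves the norm or ends the excursion. So the phases that begin after exactly $j$ failures have starting norms at most $A^jr_0,\ A^jr_0/2,\ A^jr_0/4,\dots$. This gives the first claim.

Each phase acts at no more than $H$ states, whose norms are at most $2\kappa$ times its starting norm. The sum of squares is thus at most
$$H(2\kappa)^2\cdot\tfrac43\sum_{0\le j\le\Phi}A^{2j}r_0^2\le HA^{2\Phi+2}r_0^2.\qquad∎$$

By (1), every excursion starts at norm at most $\max\{\|x_0\|,AB\}$. A bound of $\Phi$ failures therefore implies $\Gamma\le A^{\Phi+2}$, and it remains to count failures.

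### A.2 Proof of Theorem 1

Each step retains at least a $1/Q$ fraction of the coalition's weight. The final coalition thus has at least a $1/K$ fraction of the total weight.

At every step $s$ of the phase, each member of the final coalition shares a cell with the action played. Its own action is therefore within $\epsilon\|x_s\|/2$ of $u_s$. By Lemma 8, a failed coalition contains no stabilizing candidate.

Consequently, if $j$ phases have failed, then $j\le M$ and $N-M\le N(1-1/K)^j\le Ne^{-j/K}$. Finally, $N/(N-M)\le1+M$ because $N-M\ge1$. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

A failure at least halves the weight of the final coalition. After $j$ failures, the total weight is therefore at most $e^{-j/(2K)}$.

Fix a stabilizing $\pi\in\Pi$. We claim that some voter is always a mistake list for $\pi$. This holds initially, for the empty list. Suppose that such a voter, with policy $\hat\pi$, belongs to a failed coalition. At the step $s$ given by Lemma 8,
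$$\|\hat\pi(x_s)-\pi(x_s)\|>(2\epsilon-\epsilon/2)\|x_s\|>\epsilon\|x_s\|.$$
Let $c$ represent the cell containing $\pi(x_s)/\|x_s\|$. Then the extension by $(x_s,\|x_s\|c)$ is again a mistake list for $\pi$, which proves the claim.

This voter has length at most $D$, so its weight is at least $(2HQ)^{-D}$. Comparing with the total weight gives $j\le2KD\log(2HQ)$, which proves Theorem 2.

For the corollary we use the least-mean-squares learner. Start from $\hat\Theta=0$. On a pair $(x,y)$, put $z=\phi(x)/\|x\|$ and $y'=y/\|x\|$, and update
$$\hat\Theta\leftarrow\hat\Theta-(\hat\Theta z-y')z^\top.$$
The output policy is the projection of $\hat\Theta\phi(x)$ onto the ball of radius $2L\|x\|$.

Consider a pair in a mistake list for $\Theta\phi$, and set $e=(\hat\Theta-\Theta)z$ and $e'=y'-\Theta z$. Projection cannot increase the error, so $\|e\|>\epsilon$, while $\|e'\|\le\epsilon/2$. Since $\|z\|\le1$, the update changes $\|\hat\Theta-\Theta\|_F^2$ by at most
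$$-2\langle e-e',e\rangle+\|e-e'\|^2=\|e'\|^2-\|e\|^2\le-\tfrac34\epsilon^2.$$
Its initial value is $\|\Theta\|_F^2\le mL^2$. Hence $D\le4mL^2/(3\epsilon^2)$ and $\Phi=2^{O(m)}$. ∎

## Appendix B. Proof of Theorem 4

We combine batching with a stability test, as Li et al. (2023) do, and add VOTE as a recovery routine. We use the following guarantee for Exp3 (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Suppose that the loss vectors $\ell_1,\dots,\ell_J\in[0,1]^N$ may depend on earlier rounds, and only the loss of the drawn arm $I_j$ is revealed. Then for every fixed $i$,
$$\mathbb E\sum_{j=1}^J\big(\ell_j(I_j)-\ell_j(i)\big)\le\sqrt{2JN\log N}.\tag{2}$$

**The algorithm.** Set
$$\tau=\max\{H,\lceil(T/(N\log N))^{1/3}\rceil\},\qquad J=\lceil T/\tau\rceil+N.$$
Let $C=O(1)$ bound $|c_t(x,\pi(x))|$ over $\|x\|\le2\kappa B$ and $\pi\in\Pi$. For the analysis, extend the costs and disturbances by zero from time $T$ onward.

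The arms are the members of the cover. Round $j$ starts at a time $t_j$ with $\|x_{t_j}\|\le B$, and proceeds as follows.

1. Draw $I_j$ from Exp3. If it is blacklisted, substitute any arm that is not.
2. Run the arm for $\tau$ steps. *Abort* if the state norm exceeds $2\kappa B$ at any point, or exceeds $B$ at the end.
3. After an abort, blacklist the arm that was run, and call VOTE until the state norm is at most $B$.

Define $G_j(i)=C\tau$ if arm $i$ is blacklisted at time $t_j$ or would abort in round $j$. Otherwise, let $G_j(i)$ be the cost it would incur in the round. The vector $G_j$ is determined before $I_j$ is drawn, and $G_j(I_j)$ is observed. We give Exp3 the losses $\ell_j(i)=\frac12+G_j(i)/(2C\tau)\in[0,1]$.

The cost of step 2 is always at most $G_j(I_j)$. Stabilizing arms never abort, so there are at most $M$ aborts, and the $J$ rounds cover the horizon.

**A good arm.** Let $\pi^*$ be incrementally stabilizing, and let $i^*$ be an arm within $\alpha$ of it. Starting from $x_{t_j}$, let $y$ and $\bar x$ be the trajectories of $i^*$ and $\pi^*$, respectively.

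At any state of norm at most $2\kappa B$, using $i^*$ in place of $\pi^*$ changes the next state by at most $L\alpha$. Consider the trajectories that follow $i^*$ for $s$ steps and $\pi^*$ thereafter. Telescoping over $s$ and using incremental stability gives
$$\|y_{t_j+h}-\bar x_{t_j+h}\|\le\sum_{s<h}\kappa\rho^{h-1-s}L\alpha\le\frac{\kappa L\alpha}{1-\rho}\le\frac B4,$$
provided the earlier states of $y$ have norm at most $2\kappa B$. By induction, $\|y_{t_j+h}\|\le\kappa\rho^hB+3B/8$ for all $h\le\tau$. So $i^*$ never aborts, and a substitute arm always exists.

The comparator satisfies $\|x_t^*\|\le2\kappa B$. Hence $\|\bar x_{t_j+h}-x^*_{t_j+h}\|\le3\kappa^2B\rho^h$. Writing $c_t^*$ for the comparator's costs, we conclude that
$$G_j(i^*)\le\sum_{t=t_j}^{t_j+\tau-1}c_t^*+O(1+\alpha\tau).\tag{3}$$

**Summing the costs.** By (1), each recovery starts at norm at most $AB$. At a recovery step, the costs of both the learner and the comparator are $O(\|x_t\|^2)$ in absolute value. By Lemma 9, all recoveries together contribute $O(MA^{2\Phi})$ to the regret.

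The window in (3) consists exactly of the steps of round $j$, except in the at most $M$ aborted rounds. Each exception changes the sum by at most $C\tau$. By (2) and (3), the expected regret is at most
$$2C\tau\sqrt{2JN\log N}+O\big(J(1+\alpha\tau)+M\tau+MA^{2\Phi}\big).$$
Since $T\ge N\log N$, we have $J=O(T/\tau)$ and $M\tau=O(N^{1/3}T^{2/3})$. Substituting $\tau$ proves the theorem. ∎

## Appendix C. Proof of Theorem 5

**Candidates.** For a unit vector $a$, the spherical cap $\{v:\langle a,v\rangle>1/2\}$ has measure at most $e^{-m/8}$ (Ball, 1997, Lemma 2.2). A greedy choice therefore gives a set $\mathcal A$ of $k$ unit vectors with pairwise inner products at most $1/2$. Their pairwise distances are at least $1$.

Index the candidates by strings $i\in\mathcal A^b$, adding duplicates to reach $N$. Divide the times $0,\dots,bn-1$ into $b$ consecutive blocks of length $n$. Let $a_{i,t}$ be the $j$th symbol of $i$ when $t$ lies in block $j$, and the last symbol when $t\ge bn$.

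Define $\pi_i(2^t)=2^ta_{i,t}$ for integers $t\ge0$, and interpolate linearly between these points. For $x\le1$, set $\pi_i(x)=xa_{i,0}$. Each $\pi_i$ is $3$-Lipschitz and vanishes at zero. It is linear if $b=1$.

**Plants.** For $a\in\mathcal A$, define
$$h_a(u)=\min\{2,\,4\|u-a\|\}\qquad\text{in part 1},$$
$$h_a(u)=4\max\Big\{0,\ \|u\|-1,\ \max_{a'\in\mathcal A\setminus\{a\}}\langle a',u\rangle-\tfrac12\Big\}\qquad\text{in part 2}.$$
Both functions are nonnegative and $4$-Lipschitz. Both vanish at $a$ and equal $2$ on $\mathcal A\setminus\{a\}$. The second is convex.

Put
$$\Psi_i(2^t,v)=2^th_{a_{i,t}}(a_{i,t}+2^{-t}v).$$
Interpolate linearly in the first argument, and let $\Psi_i(x,v)=\Psi_i(1,v)$ for $x\le1$. Plant $i$ is
$$f_i(x,u)=\Psi_i(x,u-\pi_i(x)).$$

In part 1, we have $0\le\Psi_i(2^t,v)\le2^{t+1}$. In part 2, we have $\big|\Psi_i(2^t,v)-4\|v\|\big|\le8\cdot2^t$. In both cases $\Psi_i$ is $24$-Lipschitz in $x$ and $4$-Lipschitz in $v$, so $f_i$ is $36$-Lipschitz in each argument.

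Since $f_i(x,\pi_i(x))=0$, candidate $i$ is incrementally stabilizing with $\kappa=1$, $\rho=1/2$ and $\beta=0$. In part 2, $|f_i|=f_i$ is convex in $u$, so Assumption 2 holds as well.

**Parts 1 and 2.** Fix the algorithm's random seed and feed it the states $x_t=2^t$. Say that it *tries* $a\in\mathcal A$ at time $t$ if $\|2^{-t}u_t-a\|<1/2$. It tries at most one symbol per step, and hence at most $k/2$ symbols per block.

Draw $i$ uniformly from $\mathcal A^b$. With probability at least $2^{-j}$, none of the first $j$ symbols of $i$ is tried during its own block. On this event, $f_i(2^t,u_t)=2^{t+1}$ for all $t<jn$. In part 2, this uses the fact that a switching algorithm has $2^{-t}u_t\in\mathcal A$. The true trajectory thus agrees with the supplied one up to time $jn$, when it reaches $2^{jn}$. Averaging over the seed proves both parts.

**Part 3.** For a deterministic algorithm, choose $i$ so that none of its symbols is tried during its own block. For $t<bn$, the vector $e_t=u_t-\pi_i(2^t)$ has norm at least $2^{t-1}$. Define
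$$F_t(x,u)=2^{t+1}\frac{\langle u-\pi_i(x),e_t\rangle}{\|e_t\|^2}\qquad(t<bn),$$
and set $F_t=0$ afterwards. This plant is control-affine and $4$-Lipschitz in $u$, and it vanishes at $u=\pi_i(x)$. It produces $x_{bn}=2^{bn}$. ∎

## Appendix D. Proof of Theorem 6

### D.1 A lemma on the gradient estimator

**Lemma 10.** *Let $\bar a,a^*\in\mathbb R^m$ have norm at most $L$. Let $\ell\ge0$ be convex and $L$-Lipschitz, and suppose that it vanishes on the ball of radius $2\sigma$ around $a^*$. For $\xi$ uniform on the unit sphere, put*
$$\mu=\mathbb E\,\ell(\bar a+\sigma\xi),\qquad\hat g=\frac m\sigma\ell(\bar a+\sigma\xi)\,\xi.$$
*Then $\ell\le2L^2$ on the ball of radius $\sigma$ around $\bar a$. Moreover, for every $e\in\mathbb R^m$,*
$$\mathbb E\langle\hat g,\bar a-a^*\rangle\ge\mu,\qquad\mathbb E\langle\hat g,e\rangle^2\le\frac{3mL^2\|e\|^2}{\sigma^2}\,\mu.$$

*Proof.* The first claim follows from $\ell(v)\le L(\|v-a^*\|-2\sigma)_+$.

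Let $\zeta$ be uniform in the unit ball. For a Lipschitz vector field $V$, the divergence theorem gives
$$\mathbb E\langle V(\xi),\xi\rangle=\tfrac1m\mathbb E\operatorname{div}V(\zeta).$$
Write $\lambda(z)=\ell(\bar a+\sigma z)$ and $d=\bar a-a^*$. Below, $\nabla\ell$ is evaluated at $\bar a+\sigma\zeta$, where it exists almost surely.

Taking $V(z)=\lambda(z)(md/\sigma-z)$ and using convexity, we obtain
$$\mathbb E\langle\hat g,d\rangle-\mu=\mathbb E\big[\langle\nabla\ell,\,d-\tfrac\sigma m\zeta\rangle-\lambda(\zeta)\big]\ge-\mathbb E\,\ell\big(a^*+\sigma(1+\tfrac1m)\zeta\big)=0.$$

Taking $V(z)=\lambda(z)^2\langle z,e\rangle e$ gives
$$\mathbb E\,\lambda(\xi)^2\langle\xi,e\rangle^2=\tfrac1m\mathbb E\big[\lambda(\zeta)^2\|e\|^2+2\sigma\lambda(\zeta)\langle\nabla\ell,e\rangle\langle\zeta,e\rangle\big]\le\frac{\|e\|^2}{m}(2L^2+2\sigma L)\,\mathbb E\lambda(\zeta).$$
Here $2\sigma L=2\gamma\le L^2$. The function $s\mapsto\mathbb E\lambda(s\xi)$ is convex and even, so it is nondecreasing on $[0,1]$. Hence $\mathbb E\lambda(\zeta)\le\mu$. Multiplying by $m^2/\sigma^2$ completes the proof. ∎

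### D.2 The potential argument

Define
$$\ell_t(v)=\big(\|F_t(x_t,r_tv)\|/r_t-1+\gamma\big)_+,\qquad a_t^*=\sum_iq_ia_{t,i}.$$
By Assumption 2, $\ell_t$ is convex and $L$-Lipschitz. Since $\rho=1-3\gamma$, it vanishes within distance $2\gamma/L=2\sigma$ of $a_t^*$. So Lemma 10 applies conditionally on the history before $\xi_t$, with $\bar a=\sum_ip_{t,i}a_{t,i}$. Write $\mathbb E_t$ for this conditional expectation, and put $\mu_t=\mathbb E_t\ell_t(v_t)$.

We use the potential
$$S_t=\mathrm{KL}(q\|p_t)+\frac\eta2\sum_{s<t}\ell_s(v_s).$$
The update rule gives the identity
$$e^{S_{t+1}-S_t}=\sum_ip_{t,i}e^{\eta z_i},\qquad z_i=\langle\hat g_t,a_t^*-a_{t,i}\rangle+\tfrac12\ell_t(v_t).$$
By Lemma 10 and $\|a_t^*-a_{t,i}\|\le2L$,
$$|z_i|\le\frac{5mL^3}{\sigma}\le\frac1\eta,\qquad\sum_ip_{t,i}\mathbb E_tz_i\le-\frac{\mu_t}2,\qquad\mathbb E_tz_i^2\le\Big(\frac{24mL^4}{\sigma^2}+L^2\Big)\mu_t\le\frac{\mu_t}{2\eta}.$$
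Using $e^s\le1+s+s^2$ for $|s|\le1$, we get $\mathbb E_te^{S_{t+1}-S_t}\le1$.

Thus $e^{S_t}$ is a nonnegative supermartingale with $e^{S_0}\le N$. By Ville's maximal inequality, with probability at least $1-\delta$ we have $S_t\le\log(N/\delta)$ for all $t$. On this event,
$$\sum_{t\ge0}\ell_t(v_t)\le\frac2\eta\log\frac N\delta=\frac{100mL^6}{\gamma^2}\log\frac N\delta.\tag{4}$$

Finally, since $1-\gamma\ge2/3$,
$$\|x_{t+1}\|\le r_t\big(1-\gamma+\ell_t(v_t)\big)\le(1-\gamma)\,r_t\,e^{3\ell_t(v_t)/2}.$$
By induction,
$$r_t\le\exp\Big(\tfrac32\sum_{s<t}\ell_s(v_s)\Big)\max\{(1-\gamma)^t\|x_0\|,B\}.$$
Combining this with (4) proves the theorem. ∎

## Appendix E. Proof of Theorem 7

Throughout this appendix, $m$ exceeds a sufficiently large absolute constant.

### E.1 The instance

Let $\nu(z)=\frac{15}{16}\big((1-z^2)_+\big)^2$, which is a probability density on $[-1,1]$, and let $c_0=e^{-3}/2$. The candidates are $\pi_{t,i}(x)=\|x\|a_{t,i}$. The unit vectors $a_{t,i}$ and a horizon $T$ are chosen in Section E.2.

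Independently draw an index $I$ uniformly from $[N]$, scalars $Z_t\sim\nu$, and uniformly random orthogonal matrices $O_t$ on $\mathbb R^{m+1}$. Set
$$F_t(x,u)=e^{2+Z_t}\,O_t\big(u-\|x\|a_{t,I},\ c_0\|x\|\big)\qquad(t<T),$$
and $F_t=0$ afterwards. This plant is control-affine and $e^3$-Lipschitz in $u$. Candidate $I$ at least halves the norm, so Assumption 2 holds.

Write $v_t=u_t/\|x_t\|=\|v_t\|\hat v_t$, where $\hat v_t$ is a unit vector, and put $y_{t,i}=\langle\hat v_t,a_{t,i}\rangle$. Then
$$\log\frac{\|x_{t+1}\|}{\|x_t\|}=2+\tfrac12\log(1+c_0^2+\|v_t\|^2)+\theta_{t,I}+Z_t,\tag{5}$$
where
$$\theta_{t,i}=\tfrac12\log\Big(1-\frac{2\|v_t\|\,y_{t,i}}{1+c_0^2+\|v_t\|^2}\Big).$$
The fraction has absolute value at most $|y_{t,i}|/\sqrt{1+c_0^2}$. Hence $|\theta_{t,i}|\le C_0|y_{t,i}|\le C_0$ for an absolute constant $C_0$.

The direction of $x_{t+1}$ is uniform and independent of the past, of $I$ and of $Z_t$. We may therefore treat these directions as part of the algorithm's random seed, and we fix that seed. The algorithm is now deterministic, and $v_t$ is a function of the observations $Y_s=\theta_{s,I}+Z_s$ for $s<t$.

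### E.2 Two lemmas

Let $\upsilon$ be the uniform density on $[-1-C_0,1+C_0]$, and define
$$\bar\nu=(1-\tfrac1m)\nu+\tfrac1m\upsilon,\qquad\omega(y)=y^2+|y|^3\log m.$$
The first lemma bounds the information in one observation.

**Lemma 11.** *There is an absolute constant $C_1\ge1$ such that, whenever $|y|\le1$ and $|\theta|\le C_0|y|$,*
$$\mathrm{KL}\big(\nu(\cdot-\theta)\,\|\,\bar\nu\big)\le C_1\big(\omega(y)+1/m\big).$$

*Proof.* Let $p=\nu(\cdot-\theta)$, and write the divergence as $\int(p\log(p/\bar\nu)-p+\bar\nu)$ over the support of $\upsilon$. The function $\psi(z)=(1-z^2)_+$ is $2$-Lipschitz. We split the integral according to whether $\psi(z-\theta)\le2\psi(z)$.

Where this holds, $p\le4\nu\le8\bar\nu$. The integrand is then at most $(p-\bar\nu)^2/\bar\nu\le16(\sqrt p-\sqrt{\bar\nu})^2$. Moreover,
$$\int(\sqrt p-\sqrt{\bar\nu})^2\le2\int(\sqrt p-\sqrt\nu)^2+2\int|\nu-\bar\nu|\le32\theta^2+\frac4m.$$

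Elsewhere, the Lipschitz property gives $0<\psi(z-\theta)<4|\theta|$. This region has length at most $8|\theta|$, and $p\le16\theta^2$ on it. We also have $p/\bar\nu\le(2+2C_0)m$ and $\bar\nu-p\le\upsilon/m$ there. Its contribution is thus at most
$$128|\theta|^3\log\big((2+2C_0)m\big)+1/m.$$
Adding the two contributions proves the lemma. ∎

Now set
$$W=\frac{\log N}{16C_1},\qquad T=\Big\lfloor\frac{mW}{20}\Big\rfloor\ge\frac{mW}{40}.$$
The second lemma constructs a pool in which no input sequence correlates with many candidates.

**Lemma 12.** *There are unit vectors $a_{t,i}$ such that, for every sequence of unit vectors $\hat v_0,\dots,\hat v_{T-1}$, fewer than $m^3$ indices $i$ satisfy $\sum_{t<T}\omega(\langle\hat v_t,a_{t,i}\rangle)>W$.*

*Proof.* Draw the $a_{t,i}$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, and let $\lambda=128C_1$. For a fixed unit vector $\hat v$, the variable $y=\langle\hat v,a_{t,i}\rangle$ satisfies $\mathbb Ey^2=1/m$. Hoeffding's inequality gives $\Pr[|y|>s]\le2e^{-ms^2/2}$.

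When $|y|\le1/\log m$, we have $\lambda\omega(y)\le2\lambda y^2\le1$. In all cases $\omega(y)\le2\log m$. Therefore
$$\mathbb Ee^{\lambda\omega(y)}\le1+\frac{4\lambda}m+2m^{2\lambda}e^{-m/(2\log^2m)}\le e^{5\lambda/m}.$$

Fix a sequence $(\hat v_t)$. For each $i$, Markov's inequality shows that the sum exceeds $W/2$ with probability at most
$$e^{-\lambda W/2+5\lambda T/m}\le e^{-\lambda W/4}=N^{-2}.$$
These events are independent across $i$. The probability that at least $m^3$ of them occur is thus at most $N^{m^3}N^{-2m^3}=N^{-m^3}$.

Take an $m^{-2}$-net of the unit sphere with at most $(3m^2)^m$ points. There are at most $(3m^2)^{mT}<N^{m^3}$ sequences of net points. By a union bound, some choice of the $a_{t,i}$ has fewer than $m^3$ sums above $W/2$ for every such sequence.

Finally, $\omega$ is $(2+3\log m)$-Lipschitz on $[-1,1]$. Rounding a sequence to the net changes each sum by at most $T(2+3\log m)/m^2\le W/2$. ∎

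### E.3 Change of measure

Let $\tau_i$ be the first $t<T$ with $\sum_{s\le t}\omega(y_{s,i})>W$, and let $\tau_i=T$ if there is none. Whether $\tau_i=t$ is determined by $Y_0,\dots,Y_{t-1}$. Let $E$ be the event $\{\tau_I<T\}$.

Define two auxiliary laws for $(I,Y_0,\dots,Y_{T-1})$, with $I$ uniform in both.

- Under $\tilde P$, the observations follow the true process for $t<\tau_I$, and are drawn independently from $\bar\nu$ for $t\ge\tau_I$.
- Under $\bar P$, all observations are drawn independently from $\bar\nu$.

The true probability of $E$ equals $\tilde P(E)$, since the two processes agree until $\tau_I$ is determined. Under $\bar P$, the inputs are independent of $I$, so Lemma 12 gives $\bar P(E)\le m^3/N\le N^{-1/2}$.

By the chain rule, Lemma 11 and the definition of $\tau_I$,
$$\mathrm{KL}(\tilde P\|\bar P)\le C_1(W+T/m)\le\tfrac18\log N.$$
Applying the data processing inequality to the indicator of $E$ gives
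$$\tilde P(E)\cdot\tfrac12\log N\le\mathrm{KL}(\tilde P\|\bar P)+\log2\le\tfrac14\log N.$$
Hence $\Pr[E]\le1/2$.

Outside $E$, the Cauchy–Schwarz inequality and $W\le40T/m$ imply
$$\sum_{t<T}|\theta_{t,I}|\le C_0\sqrt{TW}\le T/2.$$
Summing (5) and using $Z_t\ge-1$, we conclude that
$$\log\|x_T\|\ge T-\frac T2\ge\frac{m\log N}{1280\,C_1}.$$
This holds with probability at least $1/2$ for every seed, which proves the theorem. ∎
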